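# Exact LMI conditions for stability and strict dissipativity of linear coupled differential-difference systems with incommensurate and distributed delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives hierarchies of linear matrix inequalities (LMIs) that are necessary and sufficient for exponential stability, and for exponential stability with strict dissipativity, of a linear coupled differential-difference system. The system may have finitely many incommensurate constant delays and arbitrary $\mathbb L^2$ distributed delay kernels. The supply rate is quadratic and nonpositive at zero input. The conditions come from a Krasovskii functional acting on a window of shifted copies of the signals, and they are indexed by the width $N$ of the window and the order $d$ of a function basis. The required order depends on the system, but the width can be bounded in advance. For two incommensurate delays and a difference equation of dimension $\nu$, the width $N=\nu$ suffices for stability, linear growth in $\nu$ is unavoidable, and a width cubic in the dimensions suffices for dissipativity. For any number of delays, widths independent of the coefficients and kernels suffice once the difference part is known to be stable. Examples show that the conditions of Feng, Nguang and Seuret remain conservative for every choice of basis.

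## 1. Introduction

Coupled differential-difference systems (CDDSs) include retarded systems, neutral systems and lossless propagation models, see Gu & Liu (2009). For a CDDS with two pointwise delays, $\mathbb L^2$ kernels and delayed derivatives in the output, Theorem 1 of Feng *et al.* (2017) gives sufficient LMI conditions for stability and dissipativity. It extends the Legendre polynomial method of Seuret *et al.* (2015) to general bases. Further sufficient conditions for systems with many delays appear in Feng *et al.* (2025) and El Haskouki & Gernandt (2026).

Necessity is known in narrower settings. Bajodek *et al.* (2022) prove it, with an estimate of the order, for the Legendre stability LMIs of a retarded system with one pointwise delay. Exact criteria based on the delay Lyapunov matrix cover neutral systems with one delay (Portilla *et al.*, 2024) and retarded systems with several delays (Aleksandrova, 2026). They concern stability only and require that matrix to be computed. Exact LMI tests also exist for delay-independent stability (Bliman, 2002), for two-dimensional systems (Ebihara *et al.*, 2006; Chesi & Middleton, 2014) and for a difference equation alone (Henrion & Vyhlídal, 2012). These do not decide the delay-dependent properties of a coupled system.

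In this paper we obtain necessary and sufficient LMIs for a class containing the systems of Feng *et al.* (2017). A richer basis alone cannot achieve this: Section 5 gives a system with $\mathbb L^2$ gain $\sqrt6$ for which their theorem certifies no bound below $3$. We therefore apply the functional to shifted copies of the signals, a device used by Bliman (2002), and we filter the supply rate by a scalar multiplier.

The main point is that the number of shifts need not grow as the system approaches the boundary of stability or dissipativity. A weak compactness argument reduces feasibility at large $d$ to an LMI at infinite frequency. That LMI is solved with bounded degree, using a factorization in the manner of Kummert (1989) and Geronimo & Woerdeman (2004) and the multipliers of Hilbert (1893). With three or more rationally independent delays, the stability test of bounded width assumes a stable difference part. We do not estimate the order $d$.

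### Notation

$\mathbf{Col}$ stacks its arguments, $\oplus$ and $\otimes$ are the direct sum and Kronecker product, and $\mathbf{Sy}(X)=X+X^*$. We write $|u|_Q^2=u^*Qu$, even for indefinite $Q$, and $\|\cdot\|$ for $\mathbb L^2$ and operator norms. Real quadratic forms are extended to complex vectors as Hermitian forms. The imaginary unit is $\mathrm j$, the unit torus is $\mathbb T^k$, and $\mathbf e_i$ are the unit vectors. We set $\mathcal W_N=\{0,\dots,N\}^k$ and $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Products and exponentials of $k$-tuples are componentwise. Except for homogeneous forms, the degree of a polynomial is its largest degree in a single variable.

## 2. Preliminaries and Problem Formulations

Consider the real system

$$
\begin{bmatrix}\dot x(t)\\ y(t)\\ z(t)\end{bmatrix}
=Ax(t)+\sum_{\alpha\in\mathcal W_\ell\setminus\{0\}}B_\alpha\,y(t-\alpha\cdot h)+\int_{-r}^0K(\tau)y(t+\tau)\,d\tau+Dw(t),\tag{1}
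$$

where $x,y,z,w$ have dimensions $n,\nu,m,q$ and $K\in\mathbb L^2$. The numbers $h_1,\dots,h_k>0$ are rationally independent, $0<r\le\ell\sum_ih_i$, and $B_\alpha=0$ if $\alpha\cdot h>r$. Any finite set of positive delays has this form. Indeed, in their rational span one can enclose them in a rational simplicial cone with positive generators, and then rescale the generators.

The state is $\phi_t=(x(t),y(t+\cdot))\in\mathbb R^n\times\mathbb L^2(-r,0)$. A contraction argument in an exponentially weighted $\mathbb L^2$ norm gives unique solutions, which are Laplace transformable when $w\in\mathbb L^2$. For $w=0$ they form a strongly continuous semigroup, and exponential stability refers to this semigroup. The supply rate is

$$
\mathsf s(z,w)=|\mathbf{Col}(z,w)|_J^2,\qquad J=J^\top,\qquad \mathsf s(z,0)\le0\ \text{ for all }z.\tag{2}
$$

**Definition 1.** System (1) is *strictly dissipative* if there are $\epsilon,c>0$ and a functional $v$ with $0\le v(\phi)\le c\|\phi\|^2$ such that all solutions satisfy

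$$
v(\phi_t)-v(\phi_0)\le\int_0^t\big(\mathsf s(z,w)-\epsilon|w|^2\big)\,d\tau,\qquad t\ge0.\tag{3}
$$

**Remark 1.** Feng *et al.* (2017) use supply rates of the form (2) and the difference equation $y(t)=A_6x(t)+A_7y(t-r_1)+A_8y(t-r_2)$, whose homogeneous part is assumed stable. Their output contains $C_6\dot y(t-r_1)+C_7\dot y(t-r_2)$. If $C_6=C_7=0$, their system already has the form (1).

In general, take $H^1$ histories that satisfy the difference equation at the initial time, so that $u=\dot y$ is a function. Then

$$
y(t+\tau)=(I-A_7-A_8)^{-1}\Big[A_6x(t)-A_7\int_{t-r_1}^tu-A_8\int_{t-r_2}^tu\Big]-\int_{t+\tau}^tu,
$$

and $u(t)=A_6\dot x(t)+A_7u(t-r_1)+A_8u(t-r_2)$. Substitution gives a system (1) in $(x,u)$ with the same dimensions, and the change of state is an isomorphism. We have $k=2$, $\ell=1$ if $r_1/r_2$ is irrational, and $k=1$ otherwise.

Superscripts $x,y,z$ denote the block rows in (1). Put $B(\lambda)=\sum_\alpha B_\alpha\lambda^\alpha$, $\mathcal B(s)=B(\mathrm e^{-sh})+\int_{-r}^0K(\tau)\mathrm e^{s\tau}d\tau$, and

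$$
\Delta(s)=\begin{bmatrix}sI-A^x&-\mathcal B^x(s)\\-A^y&I-\mathcal B^y(s)\end{bmatrix},\qquad
G(s)=D^z+\begin{bmatrix}A^z&\mathcal B^z(s)\end{bmatrix}\Delta(s)^{-1}\begin{bmatrix}D^x\\D^y\end{bmatrix}.
$$

We use two spectral conditions:

- **(H1)** $p(\lambda):=\det(I-B^y(\lambda))$ has no zero in the closed unit polydisk.
- **(H2)** $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$.

Condition (H1) expresses stability of the difference part. As in Gumussoy & Michiels (2011), high frequencies are described by

$$
G_\infty(\lambda)=D^z+B^z(\lambda)(I-B^y(\lambda))^{-1}D^y.
$$

## 3. Mathematical preliminaries

The first two lemmas adapt classical arguments, see Hale & Verduyn Lunel (1993), Willems (1972) and Rantzer (1996).

**Lemma 1.** *System (1) is exponentially stable if and only if (H1) and (H2) hold. In that case it is strictly dissipative if and only if, for some $\epsilon>0$,*

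$$
\mathsf s(G(\mathrm j\omega)w,w)\ge\epsilon|w|^2\qquad(\omega\in\mathbb R,\ w\in\mathbb C^q).\tag{4}
$$

*Moreover, (4) then implies $\mathsf s(G_\infty(\lambda)w,w)\ge\epsilon|w|^2$ on $\mathbb T^k$.*

*Proof.* Each zero of $\det\Delta$ gives an exponential solution. Exponential stability therefore confines the zeros to a half-plane $\operatorname{Re}s\le-c<0$, which gives (H2).

Suppose that (H1) fails. Since $p(0)=1$, there is a largest $s_0\ge0$ such that $p$ has a zero in the polydisk $|\lambda_i|\le\mathrm e^{-s_0h_i}$. The maximum principle for $1/p$ on the smaller polydisks shows that $p(\lambda^0\mathrm e^{-s_0h})=0$ for some $\lambda^0\in\mathbb T^k$. Kronecker's theorem gives $\omega_l\to\infty$ with $\mathrm e^{-\mathrm j\omega_lh}\to\lambda^0$. By the Riemann–Lebesgue lemma,

$$
(s+\mathrm j\omega_l)^{-n}\det\Delta(s+\mathrm j\omega_l)\to p(\lambda^0\mathrm e^{-sh})
$$

locally uniformly. The limit is not identically zero. Hurwitz's theorem thus gives zeros of $\det\Delta$ with real parts tending to $s_0$, which excludes exponential stability.

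Conversely, assume (H1) and (H2), and let $\tilde\Delta=((s+1)^{-1}I_n\oplus I_\nu)\Delta$. As $|s|\to\infty$ in $\operatorname{Re}s\ge0$,

$$
\tilde\Delta(s)-\begin{bmatrix}I&0\\-A^y&I-B^y(\mathrm e^{-sh})\end{bmatrix}\to0.
$$

Hence $\tilde\Delta^{-1}$ is bounded there and $G(s)-G_\infty(\mathrm e^{-sh})\to0$. With Kronecker's theorem, this proves the last assertion.

The Laplace transform of (1) shows that $\tilde\Delta\,\mathbf{Col}(\hat x,\hat y)$ has Hardy space $H^2$ norm at most $c(\|\phi_0\|+\|w\|)$. By the Paley–Wiener theorem, $\|x\|+\|y\|+\|z\|\le c'(\|\phi_0\|+\|w\|)$ on $[0,\infty)$. A strongly continuous semigroup on a Hilbert space with square-integrable orbits is exponentially stable (Datko, 1970), so (1) is exponentially stable.

Applying (3) over one period of a sinusoidal solution gives (4), with $\omega=0$ following by continuity. Conversely, given (4), set

$$
v(\phi_0)=\sup_{w\in\mathbb L^2}\int_0^\infty\big(\tfrac\epsilon2|w|^2-\mathsf s(z,w)\big)\,dt.
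$$

By Parseval's identity, the integral is at most $-\frac\epsilon2\|w\|^2+c\|\phi_0\|(\|w\|+\|\phi_0\|)$, so $v$ has a quadratic upper bound. The choice $w=0$ gives $v\ge0$. Concatenation of inputs gives (3) with $\epsilon/2$. □

**Lemma 2 (Kalman–Yakubovich–Popov).** *Let $E,F$ and $H=H^\top$ be real matrices. Suppose $\vartheta^*H\vartheta<0$ for every complex $\vartheta\ne0$ such that $E\vartheta=0$ or $F\vartheta=\mathrm j\omega E\vartheta$ for some real $\omega$. Then $\mathbf{Sy}(E^\top PF)+H\prec0$ for some real symmetric $P$.*

*Proof.* Otherwise, convex separation gives a real $L\ne0$ with $\operatorname{tr}(L^\top HL)\ge0$ and $\mathbf{Sy}(FLL^\top E^\top)=0$. The last equation implies $(E+F)L=(E-F)LU$ for an orthogonal $U$. Take an orthonormal eigenbasis $Uu_l=\theta_lu_l$, where $|\theta_l|=1$. The vectors $\vartheta_l=Lu_l$ satisfy $(1+\theta_l)F\vartheta_l=(\theta_l-1)E\vartheta_l$, and they are not all zero. Hence $\operatorname{tr}(L^\top HL)=\sum_l\vartheta_l^*H\vartheta_l<0$, a contradiction. □

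### 3.1. Inequalities on a window of shifts

Let $N\ge\ell$. For an array of vectors $\boldsymbol\zeta=(\zeta_\alpha)_{\alpha\in\mathcal W_N}$, define

$$
a_i=\mathop{\mathbf{Col}}_{\alpha_i<N}\zeta_\alpha,\qquad b_i=\mathop{\mathbf{Col}}_{\alpha_i<N}\zeta_{\alpha+\mathbf e_i},\qquad
\kappa_Q[\boldsymbol\zeta]=\sum_{i=1}^k\big(|a_i|_{Q_i}^2-|b_i|_{Q_i}^2\big).\tag{5}
$$

**Lemma 3.** *Assume (H1). For all sufficiently large $N$, there are real $Q_i\succ0$ such that*

$$
\kappa_Q[\mathbf y]<0\quad\text{for every array }\mathbf y\ne0\text{ with }y_0=\sum_\alpha B^y_\alpha y_\alpha.\tag{6}
$$

*If $k\le2$, this holds for every $N\ge\nu\ell$.*

*Proof.* For $\beta\in\mathcal W_{N-\ell}$ put $v_\beta=y_\beta-\sum_\alpha B^y_\alpha y_{\alpha+\beta}$, and let $\mathcal V$ be the subspace on which all $v_\beta$ vanish. Let $\mathcal K$ be the convex cone of forms $\kappa_Q$ with all $Q_i\succeq0$. By telescoping along increasing lattice paths, $\mathcal K$ contains $|y_0|^2-|y_\alpha|^2$ and $|v_0|^2-|v_\beta|^2$.

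It suffices to find $\kappa\in\mathcal K$ that is negative definite on $\mathcal V$. Indeed, $\kappa+c\sum_\beta(|v_0|^2-|v_\beta|^2)$ is then negative definite on $\{v_0=0\}$ for large $c$, and a small perturbation makes each $Q_i$ definite.

*Arbitrary $k$.* The Taylor coefficients of $(I-B^y)^{-1}$ are absolutely summable. Let $X$ be its truncation to $\mathcal W_{N-\ell}$. For large $N$,

$$
I-X(I-B^y)=\sum_{\alpha\in\mathcal W_N}C_\alpha\lambda^\alpha,\qquad\sum_\alpha\|C_\alpha\|\le\tfrac12.
$$

On $\mathcal V$ we have $y_0=\sum C_\alpha y_\alpha$, so $2|y_0|^2\le\sum\|C_\alpha\||y_\alpha|^2$. Therefore $\sum_\alpha(\|C_\alpha\|+(N+1)^{-k})(|y_0|^2-|y_\alpha|^2)$ is negative definite on $\mathcal V$.

*The case $k=2$, $N\ge\nu\ell$.* The adjugate of $I-B^y$ has degree at most $N-\ell$. Hence each scalar component $u=(u_{il})$ of an array in $\mathcal V$ satisfies

$$
\sum_{i,l=0}^Np_{il}u_{il}=0,\tag{7}
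$$

where $p_{il}$ are the coefficients of $p$ and $p_{00}=1$. It is enough to construct $\kappa$ for scalar arrays satisfying (7) and to sum over the components.

We use the Schur–Cohn theorem. If $\sum_{i=0}^Nc_i\lambda_1^i$ has no zero in the closed disk, there is a matrix $T_c\succ0$, with entries that are integer combinations of the products $\bar c_ic_{i'}$, such that

$$
\Big|\sum c_iU_i\Big|^2-\Big|\sum\bar c_{N-i}U_i\Big|^2=|U_{0:N-1}|_{T_c}^2-|U_{1:N}|_{T_c}^2\qquad(U\in\mathbb C^{N+1}).
$$

Choose $\rho>1$ such that $p(\rho\lambda_1,\lambda_2)$ has no zero in the closed bidisk. For $|\theta|=1$, take $c_i=\rho^i\sum_lp_{il}\theta^l$ and $U_i=\rho^{-i}u_i$. Let $T(\theta)$ be $T_c$ multiplied on both sides by $\operatorname{diag}(\rho^{-i})_{i=0}^{N-1}$. Then

$$
|u_{0:N-1}|^2_{T(\theta)}\le\rho^{-2}|u_{1:N}|^2_{T(\theta)}<|u_{1:N}|^2_{T(\theta)}\tag{8}
$$

whenever $u\ne0$ and $\sum p_{il}\theta^lu_i=0$. Here $u_{1:N}\neq0$ because $p(0,\theta)\ne0$. For $k=1$ there is no parameter $\theta$, and (8) already proves the lemma.

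The matrix $T$ is a positive definite trigonometric polynomial with real coefficients and degree at most $N$. By the matrix Fejér–Riesz theorem, $T=\Phi^*\Phi$ on the circle, where $\Phi(\theta)=\sum_{l=0}^N\Phi_l\theta^l$ has real coefficients and is nonsingular on the closed disk. Define $Q_1\succeq0$ by

$$
|a_1|_{Q_1}^2=\Big|\sum_l\Phi_l\,u_{0:N-1,\,l}\Big|^2.
$$

Apply Lemma 2 on the subspace (7), with $Eu=a_2+b_2$, $Fu=a_2-b_2$ and $H[u]=|a_1|^2_{Q_1}-|b_1|^2_{Q_1}$. The vectors to be tested satisfy $u_{il}=\theta^lu_{i0}$ with $|\theta|=1$, so (8) verifies the hypothesis. We obtain a symmetric $Q_2$ such that $\kappa_Q$ is negative definite on (7).

It remains to show that $Q_2\succ0$. Given $b_2$, which consists of the columns $l=1,\dots,N$, determine column $0$ from $\sum_l\Phi_lu_{1:N,\,l}=0$ and (7). This defines a linear map $a_2=\Theta b_2$. These arrays have $|b_1|_{Q_1}^2=0$, so $\Theta^\top Q_2\Theta-Q_2\prec0$.

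An eigenvector of $\Theta$ with eigenvalue $1/\theta$, $0<|\theta|\le1$, would give an array $u_{il}=\theta^lu_{i0}$. Then $\Phi(\theta)u_{1:N,\,0}=0$ forces $u_{1:N,\,0}=0$, and (7) becomes $p(0,\theta)u_{00}=0$. Thus $u=0$, which is impossible. So $\Theta$ is Schur stable, and the Lyapunov inequality gives $Q_2\succ0$. □

Let $\Sigma_N$ be the cone of functions $C(\lambda)^*C(\lambda)$ on $\mathbb T^k$, where $C$ is a complex matrix polynomial of degree at most $N$ with any number of rows. A scalar in $\Sigma_N$ times an element of $\Sigma_{N'}$ lies in $\Sigma_{N+N'}$.

The *symbol* of a Hermitian form $\sum\zeta_\alpha^*H_{\alpha\beta}\zeta_\beta$ is $\sum H_{\alpha\beta}\lambda^{\beta-\alpha}$. Every Hermitian trigonometric polynomial of degree at most $N$ is a symbol, and $\Sigma_N$ consists of the symbols of positive semidefinite forms. The identity is the symbol of a definite form, so it is an interior point of $\Sigma_N$.

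We need the following consequence of known results on Hilbert's seventeenth problem.

**Fact.** *For $k,e\ge1$ there is an integer $\beta_k(e)\ge e$ with the following property. Every positive scalar trigonometric polynomial $\delta$ on $\mathbb T^k$ of degree at most $e$ admits a nonzero $\sigma\in\Sigma_{\beta_k(e)-e}$ with $\sigma\delta\in\Sigma_{\beta_k(e)}$. For $k\le2$ one can take $\beta_k(e)=e^2$.*

To see this, put $\lambda_i=(1+\mathrm jt_i)/(1-\mathrm jt_i)$. Then $F=\delta\prod(1+t_i^2)^e$ is a nonnegative real polynomial of degree at most $2e$. Suppose that $\tilde F\ne0$ has degree at most $2b$, and that $\tilde F$ and $F\tilde F$ are sums of squares. Then $\sigma=\tilde F/\prod(1+t_i^2)^b$ works with $\beta_k(e)=b+e$. This is because a polynomial in $t$ of degree at most $b$, divided by $\prod(1-\mathrm jt_i)^b$, is a polynomial in $\lambda$ of degree at most $b$. Such an $\tilde F$ exists with $b$ bounded in terms of $k$ and $e$ (Lombardi *et al.*, 2020).

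For $k=1$, take $\sigma=1$ by the Fejér–Riesz theorem. For $k=2$, homogenize $F$ to a ternary form $F_0$ of degree $4e$. Hilbert (1893) proved that a nonnegative ternary form of degree $2a\ge4$ becomes a sum of squares after multiplication by some nonzero nonnegative form of degree $2a-4$; see also Blekherman (2012), Theorem 2.6. Iteration gives forms $F_1,\dots,F_e$ of degrees $4e-4,\dots,0$ such that each $F_{i-1}F_i$ is a sum of squares. Pairing consecutive factors shows that $\tilde F=F_1\cdots F_e$, dehomogenized, works with $b=e(e-1)$.

Define

$$
N_k(\varrho)=\ell+\sum_{i=1}^\varrho\beta_k(i\ell),\qquad\text{so that}\quad N_k(\varrho)=\ell+\tfrac16\ell^2\varrho(\varrho+1)(2\varrho+1)\ \text{ for }k\le2.\tag{9}
$$

**Lemma 4.** *Let $\hat J$ be real symmetric of size $\varrho$, and let $E(\lambda)=\sum_{\alpha\in\mathcal W_\ell}E_\alpha\lambda^\alpha$ have real coefficients. Suppose that $\hat J$ is positive definite on $\ker E(\lambda)$ for each $\lambda\in\mathbb T^k$. If $N\ge N_k(\varrho)$, there are real symmetric $Q_i$, a real $\Lambda\succeq0$ and $c>0$ such that*

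$$
\kappa_Q[\boldsymbol\zeta]<|\boldsymbol\zeta|^2_{\Lambda\otimes\hat J}+c\Big|\sum_\alpha E_\alpha\zeta_\alpha\Big|^2\qquad(\boldsymbol\zeta\ne0).\tag{10}
$$

*Proof.* By compactness, $M=\hat J+c_1E^*E\succ2\epsilon I$ on $\mathbb T^k$ for some $c_1,\epsilon>0$. Let $\delta_i$ be the leading principal minors of $M-2\epsilon I$, with $\delta_0=1$. Gaussian elimination gives

$$
M-2\epsilon I=\sum_{i=1}^\varrho\frac{u_iu_i^*}{\delta_{i-1}\delta_i},
$$

where the entries of $u_i$ are zero or minors of order $i$. Both $\delta_i$ and $u_i$ are trigonometric polynomials of degree at most $i\ell$, so $u_iu_i^*\in\Sigma_{2i\ell}$.

Let $\sigma_i$ be the multiplier of $\delta_i$ from the Fact, and put $\sigma_0=\prod_{i\ge1}\sigma_i\delta_i$. This is a nonzero element of $\Sigma_{N-\ell}$. Cancelling the factors $\delta_{i-1}$ and $\delta_i$ leaves an element of $\Sigma_{N-2i\ell}$. Thus $\sigma_0(M-2\epsilon I)\in\Sigma_N$.

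The multiplier $\sigma_0$ may have zeros, which we remove by translation. For $t\in\mathbb T^k$ near $(1,\dots,1)$, we have $M(\lambda)-M(t\lambda)+\epsilon I\in\Sigma_\ell$. Multiplying by $\sigma_0(t\lambda)$ and adding $\sigma_0(t\lambda)(M(t\lambda)-2\epsilon I)$ gives

$$
\sigma_0(t\lambda)\big(M(\lambda)-\epsilon I\big)\in\Sigma_N.
$$

Let $|\varphi|^2$ be a nonzero square occurring in $\sigma_0$. Characters are linearly independent on open sets, so some monomial is a linear combination of finitely many translates $\varphi(t_l\lambda)$ with such $t_l$. By the Cauchy–Schwarz inequality, $\sigma(\lambda)=\sum_l\sigma_0(t_l\lambda)$ satisfies $\sigma-\epsilon'\in\Sigma_{N-\ell}$ for some $\epsilon'>0$. Hence $\sigma M-\epsilon\epsilon'I\in\Sigma_N$. Also $c_2-\sigma\in\Sigma_{N-\ell}$ for large $c_2$, so

$$
\sigma\hat J+c_1c_2E^*E-\epsilon\epsilon'I\in\Sigma_N.
$$

Take $c=c_1c_2$ and a matrix $\Lambda\succeq0$ with symbol $\sigma$. The right side of (10) is then a positive definite form plus a form with zero symbol.

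Every form with zero symbol equals $\kappa_Q$ for some Hermitian $Q_i$. Indeed, modulo forms $\kappa_Q$, a term $\operatorname{Re}\zeta_\alpha^*H_{\alpha\beta}\zeta_\beta$ can be shifted by $-\mathbf e_i$ whenever $\alpha_i,\beta_i\ge1$. Shifting as far as possible collects all terms with the same $\beta-\alpha$, and their coefficients sum to zero. This proves (10) with Hermitian matrices. Since the data are real, we may take real parts. □

## 4. Main results on dissipativity and stability analysis

The conditions have a *reduced form*, in which $\zeta=y$, and a *full form*, in which $\zeta=\mathbf{Col}(y,z,w)$. Along a solution, set $\zeta_\alpha(t)=\zeta(t-\alpha\cdot h)$, extending unspecified past values by zero. Then $b_i(t)=a_i(t-h_i)$ in (5). Cutting $[-r,0]$ along an increasing lattice path from $0$ to $(\ell,\dots,\ell)$ gives $\mathbb L^2$ kernels $K_i$ with

$$
\int_{-r}^0K(\tau)y(t+\tau)\,d\tau=\sum_i\int_{-h_i}^0K_i(\tau)a_i(t+\tau)\,d\tau.
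$$

For each $i$, fix finite-dimensional spaces $\mathcal F_i^1\subset\mathcal F_i^2\subset\cdots$ of real smooth functions, closed under differentiation, whose union is dense in $H^1(-h_i,0)$. Polynomials of degree less than $d$ are one choice, and exponential or trigonometric functions may be added.

Let $f_i$ be an orthonormal basis of $\mathcal F_i^d$, written as a column, with $f_i'=M_if_i$. Extend it to an orthonormal basis $g_i$ of the span of $\mathcal F_i^d$ and the entries of $K_i$. The added functions are the approximation errors of Feng *et al.* (2017) in orthonormal coordinates. Put

$$
\mu_i=\int_{-h_i}^0g_i(\tau)\otimes a_i(t+\tau)\,d\tau,\qquad\pi_i(\tau)=(g_i(\tau)^\top\otimes I)\mu_i,
$$

and let $\xi_i$ be the block of $\mu_i$ corresponding to $f_i$. Then

$$
\begin{aligned}
\mathbf{Col}(\dot x,y_0,z_0)&=Ax+\sum_\alpha B_\alpha y_\alpha+\sum_i\int_{-h_i}^0K_i\pi_i\,d\tau+Dw,\\
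\dot\xi_i&=f_i(0)\otimes a_i-f_i(-h_i)\otimes b_i-(M_i\otimes I)\xi_i.
\end{aligned}\tag{11}
$$

Let $\eta=\mathbf{Col}(x,\xi_1,\dots,\xi_k)$. We regard (11) as defining $\zeta_0$ and $\dot\eta$ as linear functions of the free vector

$$
\vartheta=\mathbf{Col}\big(x,w,(\zeta_\alpha)_{\alpha\ne0},\mu_1,\dots,\mu_k\big).
$$

For real symmetric $P,Q_i,R_i$, define the quadratic form

$$
\Omega[\vartheta]=2\operatorname{Re}\eta^*P\dot\eta+\kappa_Q[\boldsymbol\zeta]+\sum_i\big(h_i|a_i|^2_{R_i}-|\mu_i|^2_{I\otimes R_i}\big).
$$

The stability condition uses the reduced form with $w$ omitted:

$$
Q_i\succ0,\quad R_i\succ0,\quad\hat P:=P+\Big(0_n\oplus\bigoplus_i(I\otimes Q_i)\Big)\succ0,\quad\Omega\prec0.\tag{S}
$$

The dissipativity condition has its own variables:

$$
R_i\succeq0,\qquad\Omega-\mathsf S\prec0.\tag{D}
$$

In the reduced form, $\mathsf S=\mathsf s(z_0,w)$. In the full form, $\mathsf S=|\boldsymbol\zeta|^2_{\Lambda\otimes(0_\nu\oplus J)}$, where $\Lambda\succeq0$ is an additional variable. We write $\sigma$ for the symbol of $\Lambda$, with $\sigma=1$ in the reduced form. For given $N$ and $d$, both (S) and (D) are finite LMIs.

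**Lemma 5.** *Let (1) be exponentially stable and fix $N\ge\ell$.*

*(a) Suppose that (1) is strictly dissipative and that, for some symmetric $Q_i$ (and some $\Lambda\succeq0$ in the full form),*

$$
\kappa_Q-\mathsf S\prec0\quad\text{on the subspace }x=0,\ \mu_1=0,\dots,\mu_k=0.\tag{12}
$$

*Then (D) is feasible for all sufficiently large $d$.*

*(b) If (6) holds with $Q_i\succ0$, then (S) is feasible for all sufficiently large $d$.*

*Proof.* **Limits of test vectors.** Let $d\to\infty$ along a sequence. Let $\vartheta^d$ be complex unit vectors with $\dot\eta^d=\mathrm j\omega_d\eta^d$ or $\eta^d=0$, and set $\omega_d=\infty$ in the second case. After passing to a subsequence, we may assume that:

- $\omega_d\to\omega\in\mathbb R\cup\{\infty\}$;
- the components other than the $\mu_i^d$ converge to a vector $u$;
- $\pi_i^d\to\pi_i$ weakly in $\mathbb L^2$, and $\sum\|\pi_i^d\|^2\to c$.

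Then $|u|^2+c=1$ and $c\ge\sum\|\pi_i\|^2$. The first line of (11) passes to the limit, so $\dot x^d,a_i^d,b_i^d$ converge. For finite $\omega_d$, the second line says that

$$
\mathrm j\omega_d\int\varphi\,\pi_i^d=\varphi(0)a_i^d-\varphi(-h_i)b_i^d-\int\varphi'\pi_i^d\qquad(\varphi\in\mathcal F_i^d).\tag{13}
$$

If $\omega=\infty$, then $x^d\to0$ and $\int\varphi\pi_i^d\to0$ for each fixed $\varphi$ in the union of the spaces. Density gives

$$
x=0,\qquad\pi_i=0.\tag{14}
$$

If $\omega$ is finite, the limit of (13) holds for all $\varphi\in H^1$. Compactly supported $\varphi$ give $\pi_i'=\mathrm j\omega\pi_i$, and general $\varphi$ give the boundary values. Hence

$$
\dot x=\mathrm j\omega x,\qquad\pi_i(\tau)=\mathrm e^{\mathrm j\omega\tau}a_i,\qquad b_i=\mathrm e^{-\mathrm j\omega h_i}a_i.\tag{15}
$$

**Proof of (a).** First, $\sigma>0$ on $\mathbb T^k$. In the full form, evaluate (12) at $\zeta_\alpha=\lambda^\alpha\zeta_0$ with $w\ne0$, $y_0=(I-B^y(\lambda))^{-1}D^yw$ and $z_0=G_\infty(\lambda)w$. Then $\kappa_Q=0$, so $\sigma(\lambda)\mathsf s(z_0,w)>0$, while $\sigma\ge0$.

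Take $R_i=\rho I$ and $H=\Omega|_{P=0}-\mathsf S$. Fix $\rho>0$ so small that $H$ is negative definite on the subspace in (12). This restriction of $H$ does not depend on $d$.

Suppose that (D) is infeasible for infinitely many $d$. Lemma 2, with $E\vartheta=\eta$ and $F\vartheta=\dot\eta$, gives test vectors as above with $H[\vartheta^d]\ge0$. In case (14), the limit of $H[\vartheta^d]$ is a negative definite form of $u$ minus $\rho c$. This is negative, a contradiction.

In case (15), we have $\zeta_\alpha=\mathrm e^{-\mathrm j\omega\alpha\cdot h}\zeta_0$, so the limit is the amplitude of a sinusoidal solution of (1). Therefore

$$
0\le\lim H[\vartheta^d]=-\sigma(\mathrm e^{-\mathrm j\omega h})\,\mathsf s(G(\mathrm j\omega)w,w)-\rho\Big(c-\sum_i\|\pi_i\|^2\Big).
$$

By (4), this forces $w=0$ and $c=\sum\|\pi_i\|^2$. Condition (H2) then gives $u=0$ and $\pi_i=0$, contradicting $|u|^2+c=1$.

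**Proof of (b).** To obtain $\hat P\succ0$, we temporarily allow the $b_i$ to be independent. Let $a,b$ stack the $a_i,b_i$, and put $Q=\bigoplus Q_i$ and $\mathbf y'=(y_\alpha)_{\alpha\ne0}$. By (5) and (11), there are matrices $S,S_0,T$, with $T$ injective, such that

$$
a=S\mathbf y'+S_0v,\qquad b=T\mathbf y',\qquad v=A^yx+\sum_i\int K_i^y\pi_i.
$$

By (6), $|S\mathbf y'|_Q\le\theta|T\mathbf y'|_Q$ for some $\theta<1$. The left inverse $L=(T^\top QT)^{-1}T^\top Q$ makes $TL$ a $Q$-orthogonal projection, so

$$
|SLb|_Q\le\theta|b|_Q\qquad\text{for all }b.\tag{16}
$$

Define a *relaxed system* in the signals $(x,a)$ by using the same formulas for $\dot x$ and $a$, with $b_i(t)=a_i(t-h_i)$ and $\mathbf y'=Lb$. It has the form (1). With $Z(\lambda)=\bigoplus\lambda_iI$, (16) shows that $I-SLZ(\lambda)$ is invertible on the closed polydisk. So the relaxed system satisfies (H1).

Let $\mathrm e^{st}(x,a)$ be a solution of it with $\operatorname{Re}s\ge0$, and put $\lambda=\mathrm e^{-sh}$. Then $a=SLZ(\lambda)a+S_0v$. For the same $v$, the array $y_\alpha=\lambda^\alpha(I-B^y(\lambda))^{-1}v$ also yields a solution of this equation. By uniqueness, $a$ comes from that array. Thus $\mathrm e^{st}(x,y_0)$ solves (1) and must vanish. By Lemma 1, the relaxed system is exponentially stable.

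Let $\bar h=\max h_i$ and $R_i=\rho Q_i$, where $\rho>0$ satisfies $(1+\rho\bar h)\theta^2+2\rho\bar h<1$. In the free variables $(x,b,\mu_1,\dots,\mu_k)$ of the relaxed system, set

$$
H=\Omega|_{P=0}+|x|^2+2\rho\bar h|b|_Q^2.
$$

The limit argument applies unchanged. In case (15), the limit is a sinusoidal solution of the relaxed system, so it is zero. Hence (14) holds in both cases, and $a=SLb$ in the limit. By (16), $\limsup H[\vartheta^d]\le-\epsilon(|b|^2+c)=-\epsilon$ for some $\epsilon>0$. For all large $d$, Lemma 2 therefore gives $P$ with

$$
\Omega+|x|^2+2\rho\bar h|b|_Q^2\prec0.\tag{17}
$$

Restricting to $b=T\mathbf y'$ gives $\Omega\prec0$ for the original system.

Finally, consider the Krasovskii functional

$$
V=|\eta|_P^2+\sum_i\int_{-h_i}^0|a_i(t+\tau)|^2_{Q_i+(\tau+h_i)R_i}\,d\tau.\tag{18}
$$

Along the original or the relaxed system, $V$ is locally absolutely continuous. Since $\pi_i$ is the orthogonal projection of $a_i(t+\cdot)$, almost everywhere

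$$
\dot V=\Omega-\sum_i\int_{-h_i}^0|a_i(t+\tau)-\pi_i(\tau)|^2_{R_i}\,d\tau.\tag{19}
$$

Given a real $\eta\ne0$, start the relaxed system from $x$ and $a_i(\tau)=(f_i(\tau)^\top\otimes I)\xi_i$ on $[-h_i,0]$. Put $e=\sum|\xi_i|^2_{I\otimes Q_i}$. We have $V(t)\to0$, and $b_i$ runs through the initial history of $a_i$ during $[0,h_i]$. Integrating (19) and using (17) gives

$$
|\eta|^2_{\hat P}+\rho\bar he\ \ge\ V(0)\ \ge\ \int_0^\infty|x(t)|^2dt+2\rho\bar he.
$$

Since $x(\cdot)$ is continuous and $\eta\ne0$, it follows that $|\eta|^2_{\hat P}>0$. □

**Theorem 1.** *Consider system (1), the supply rate (2), and spaces $\mathcal F_i^d$ as above.*

1. *If (S) is feasible for some $N,d$, then (1) is exponentially stable. If (1) is exponentially stable and either form of (D) is feasible for some $N,d$, then (1) is strictly dissipative.*
2. *If (1) is exponentially stable, there is $N_0$ such that, for each $N\ge N_0$, (S) is feasible for all sufficiently large $d$. For $k\le2$ one can take $N_0=\nu\ell$.*
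3. *If (1) is exponentially stable and strictly dissipative, then for each $N\ge N_k(\nu+m+q)$ the full form of (D) is feasible for all sufficiently large $d$. If in addition $D^y=0$ and $k\le2$, the same holds for the reduced form with $N\ge\nu\ell$.*

*Proof.* 1. Suppose that (S) holds. Split each $a_i(t+\cdot)$ into its projection on $\mathcal F_i^d$ and the orthogonal remainder. This shows that $V$ is bounded above and below by positive multiples of $|x|^2+\sum\|a_i(t+\cdot)\|^2$. Since $\Omega\prec0$ and $R_i\succ0$, (19) gives $\dot V\le-\epsilon V$. Hence (1) is exponentially stable.

Under (D), (19) gives $\dot V-\mathsf S\le-\epsilon|w|^2$. Integration over a period of a sinusoidal solution defined on $\mathbb R$ yields

$$
\sigma(\mathrm e^{-\mathrm j\omega h})\,\mathsf s(G(\mathrm j\omega)w,w)\ge\epsilon|w|^2.
$$

As $\sigma$ is nonnegative and bounded, (4) follows, and Lemma 1 applies.

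2. Combine Lemmas 1, 3 and 5(b).

3. For the full form, take $\hat J=0_\nu\oplus J$ and

$$
E(\lambda)\zeta=\mathbf{Col}\big(y-B^y(\lambda)y-D^yw,\ z-B^z(\lambda)y-D^zw\big).
$$

A nonzero $\zeta\in\ker E(\lambda)$ has $w\ne0$ and $z=G_\infty(\lambda)w$. Thus Lemma 1 verifies the hypothesis of Lemma 4. On the subspace in (12) we have $\sum E_\alpha\zeta_\alpha=0$, so (10) gives (12). Now apply Lemma 5(a).

If $D^y=0$, then $G_\infty=D^z$, so $\mathsf s(D^zw,w)>0$ for $w\ne0$. On the subspace in (12), the form $\kappa_Q$ from Lemma 3 is negative definite in $\mathbf y'$ and independent of $w$. A sufficiently large multiple of it therefore satisfies (12) in the reduced form, and Lemma 5(a) applies again. □

By Remark 1, the theorem specializes as follows.

**Corollary 1.** *Consider the system of Feng et al. (2017), with their assumption of a stable difference part and with $r_1/r_2$ irrational. It is exponentially stable if and only if (S) with $N=\nu$ is feasible for some $d$. In that case it is strictly dissipative if and only if the full form of (D) with*

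$$
N=1+\tfrac16\varrho(\varrho+1)(2\varrho+1),\qquad\varrho=\nu+m+q,
$$

*is feasible for some $d$. If $C_6=C_7=0$, the reduced form with $N=\nu$ can be used instead.*

**Remark 2.** The LMIs of Feng *et al.* (2017) are strict, so they imply (H2) and (4). Together with their standing assumption and Lemma 1, this shows that every system they certify is also certified by Theorem 1.

**Remark 3.** The variable $\Lambda$ serves to bound the width. Every positive definite trigonometric matrix polynomial lies in some $\Sigma_N$ (Dritschel, 2004). So if $N$ may depend on the system, the proof of Lemma 4 works with $\sigma=1$. One can then take $\mathsf S=\mathsf s(z_0,w)$ in the full form, and (18) itself satisfies the dissipation inequality.

For $k\ge3$, we have not shown that $N_0$ in Theorem 1 can be chosen independently of the coefficients. When (H1) is known, a different stability LMI has this property. It uses a positive real multiplier, following Rantzer & Megretski (1994). Consider the auxiliary system with input $w=\mathbf{Col}(w_1,w_2)$:

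$$
\begin{aligned}
\dot x&=-x+\sum_\alpha B^x_\alpha y(t-\alpha\cdot h)+w_1,\qquad y=\sum_\alpha B^y_\alpha y(t-\alpha\cdot h)+w_2,\\
\chi_0&=w-\begin{bmatrix}A^x+I\\A^y\end{bmatrix}x-\int_{-r}^0\begin{bmatrix}K^x(\tau)\\K^y(\tau)\end{bmatrix}y(t+\tau)\,d\tau,\\
\dot\chi_l&=-\chi_l+\chi_{l-1}\quad(1\le l\le d'),\qquad z=\chi_0+\sum_{l=1}^{d'}X_l\chi_l.
\end{aligned}\tag{20}
$$

For the supply rate $2z^\top w$, the reduced form of (D) for (20) is an LMI jointly in $P,Q_i,R_i$ and $X_l$.

**Corollary 2.** *Assume (H1), let $k$ be arbitrary, and fix $N\ge N_k(\nu)$. System (1) is exponentially stable if and only if this LMI is feasible for some $d,d'$.*

*Proof.* System (20) has the form (1) and is exponentially stable by Lemma 1. Let $\Delta_0$ be the characteristic matrix of its first line. Its transfer function is $XY$, where

$$
X(s)=I+\sum_lX_l(s+1)^{-l},\qquad Y=\Delta\Delta_0^{-1}.
$$

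Both factors are analytic on the closed right half-plane and tend to $I$ at infinity there.

If the LMI is feasible, Theorem 1 and Lemma 1 give $\mathbf{Sy}(XY)\succeq\epsilon I$ on the imaginary axis. The minimum principle for harmonic functions extends this to the half-plane. So $Y$ is nonsingular there, which is (H2).

Conversely, assume (H2). Polynomials are dense in the disk algebra, so $Y^{-1}-I$ is a uniform limit of real polynomials in $(s+1)^{-1}$ without constant term. Hence some choice of $X$ makes (20) strictly dissipative.

Lemma 4 with $\hat J=0$ and $E=I-B^y$ gives, after scaling, $\kappa_Q[\mathbf y]<|y_0-\sum B^y_\alpha y_\alpha|^2$ for $\mathbf y\ne0$. On the subspace in (12), the right side equals $|w_2|^2$ and $z_0=w$. Thus (12) holds, and Lemma 5(a) applies. □

## 5. Numerical examples

All values in this section are obtained in closed form. Let $r_1/r_2$ be irrational, and put

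$$
X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
$$

Take the Schur complement in inequality (48) of Feng *et al.* (2017), and restrict it to the components $u_1=\dot y(t-r_1)$, $u_2=\dot y(t-r_2)$ and $w$. After dropping nonnegative terms we obtain, in their notation, matrices $S_1,S_2\succeq0$ with

$$
|A_7u_1+A_8u_2+A_6D_1w|^2_{S_1}-|u_1|^2_{S_1-S_2}-|u_2|^2_{S_2}<\mathsf s(C_6u_1+C_7u_2+D_2w,\,w)\tag{21}
$$

for $(u_1,u_2,w)\ne0$. This necessary condition does not involve the basis. It is a two-dimensional Lyapunov inequality, of the kind shown to be conservative by Anderson *et al.* (1986).

### 5.1. Stability analysis

For $a>0$, consider

$$
\dot x=-x,\qquad y(t)=x(t)+aXy(t-r_1)+aZy(t-r_2).
$$

Here $p=1-a^2(\lambda_1^2+\lambda_2^2)$, so the system is exponentially stable exactly for $a<1/\sqrt2$. Corollary 1 certifies each such $a$ with $N=2$.

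In (21), put $w=0$, $u_1=X\mathbf e_i$ and $u_2=Z\mathbf e_i$, and sum over $i=1,2$. This gives $(4a^2-1)\operatorname{tr}S_1<0$. The earlier conditions therefore require $a<1/2$.

### 5.2. Dissipativity analysis

Consider

$$
\dot x=-x+w,\qquad y=x,\qquad z=-x+w+X\dot y(t-r_1)+Z\dot y(t-r_2),
$$

with $\mathsf s=\gamma|w|^2-\gamma^{-1}|z|^2$ and $\gamma>0$. The transfer function is $\frac s{s+1}(I+\lambda_1X+\lambda_2Z)$, where $\lambda_i=\mathrm e^{-sr_i}$. On $\mathbb T^2$ the matrix factor has Frobenius norm $\sqrt6$. It has rank one when $\lambda_1^2+\lambda_2^2=1$, which occurs on the torus. By Kronecker's theorem the $\mathbb L^2$ gain is $\sqrt6$, and Corollary 1 certifies every $\gamma>\sqrt6$.

In (21), put $w=\mathbf e_i$, $u_1=Xw$ and $u_2=Zw$, and sum over $i$. The left sides sum to zero, so $\gamma-9/\gamma>0$. The earlier conditions therefore require $\gamma>3$.

### 5.3. Linear growth of the width is necessary

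**Proposition 1.** *For each integer $L\ge2$, there is an exponentially stable system (1) with $k=2$, $\ell=1$ and $\nu=4L-1$ for which (S) is infeasible for all $N<L$ and all $d$.*

*Proof.* Take $\dot x=-x$. Index the components $y^\beta$ by the lattice points on the boundary of $[0,L]^2$ other than $(L,L)$. Each such $\beta\ne0$ has a unique predecessor $\beta-\mathbf e_i$ on the boundary. Set

$$
y^\beta(t)=y^{\beta-\mathbf e_i}(t-h_i),\qquad y^0(t)=\tfrac12\big[y^{(L,L-1)}(t-h_2)-y^{(L-1,L)}(t-h_1)\big].
$$

The two boundary paths cancel, so $p=1$ and the system is exponentially stable.

Let $\delta_\gamma$ be the standard basis of the real square-summable functions on $\mathbb Z^2/(L,L)\mathbb Z$. Define isometries $T_2\delta_\gamma=\delta_{\gamma+\mathbf e_2}$ and $T_1\delta_\gamma=\pm\delta_{\gamma+\mathbf e_1}$. The minus sign is used exactly when $\gamma\equiv(L-1,l)$ for some $l\ge L$. Then $T_1$ and $T_2$ commute on $\delta_\gamma$ unless $\gamma\equiv(L-1,L-1)$.

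Put $y^\beta_\alpha=T_1^{\alpha_1}T_2^{\alpha_2}\delta_\beta$. This vector-valued array satisfies the constraint in (6), because the only boundary edge with a minus sign is the one leaving $(L-1,L)$.

If $N<L$, no point of $\beta+\mathcal W_{N-1}$ is congruent to $(L-1,L-1)$. Hence $y^\beta_{\alpha+\mathbf e_i}=T_iy^\beta_\alpha$ throughout the window, and $a_i$ and $b_i$ have the same Gram matrix. Summing $\kappa_Q$ over the coordinates $\gamma$ therefore gives zero for every $Q$. So (6) fails. But (S) implies (6), as is seen by setting $x=0$ and $\mu_i=0$. □

Other dimensions are obtained by adding zero components. Thus, for two incommensurate delays, the least width at which (S) is exact for all systems of dimension $\nu$ lies between $\lfloor(\nu+1)/4\rfloor$ and $\nu$.

## 6. Conclusion

A Krasovskii functional on a window of shifts gives necessary and sufficient LMIs for exponential stability, with or without strict dissipativity, of a CDDS with incommensurate delays and $\mathbb L^2$ kernels. For two incommensurate delays, the required width is bounded explicitly by the dimensions, and the stability bound is optimal up to a constant factor. For more delays, coefficient-independent widths exist when the difference part is stable, although the general bounds on $\beta_k$ are far too large for computation. Two questions remain: how large the order $d$ must be, and whether (S) itself has a coefficient-independent width for $k\ge3$.
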